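# Redundancy and the Sample Complexity of Dictionary Learning on Stationary Mixing Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Known sample complexity bounds for dictionary learning grow at least linearly in the number $K$ of atoms. We consider $\ell_1$-penalized coding of length-$d$ patches of a bounded, centred, stationary signal with mixing coefficients $\beta(\cdot)$, and show that the relevant quantity is the redundancy $\rho=K/d\ge1$. For any lag $\tau$, a record of $A\rho$ scalar samples suffices to learn a dictionary of at most $AK$ atoms whose expected risk per coordinate is within $\varepsilon+10\sqrt{\beta(\tau)}$ of the best risk with $K$ atoms. The factor $A$ is polynomial in $\tau$, $1/\varepsilon$ and $\ln\rho$. The reason is that every dictionary can be matched by a convolutional one with at most $A\rho$ sparse filters. Conversely, more than $\rho$ samples are necessary, even if $\rho K$ atoms are allowed, when $\rho$ is large and $\ln\rho$ is at most a small multiple of $\min(\tau,d)$. When $\ln\rho$ exceeds a large multiple of $\tau$ and $K$ is polynomial in $d$, one fixed dictionary of $K$ atoms is nearly optimal for all such signals with small $\beta(\tau)$.

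**Keywords:**

Dictionary learning; Sample complexity; β-mixing; Convolutional dictionary; Redundancy

## 1. Introduction

A dictionary is a matrix $D=(a_1,\dots,a_K)\in\mathbb R^{d\times K}$ whose columns, the atoms, have Euclidean norm $|a_k|\le1$. Given a penalty $\gamma>0$, its loss on $x\in\mathbb R^d$ is

$$f_{D,\gamma}(x)=\min_{y\in\mathbb R^K}\ \tfrac12|x-Dy|^2+\gamma\|y\|_1 .\tag{1}$$

Training vectors are often patches cut from a larger signal [1]. We model the signal as a strictly stationary sequence $(S_t)$ with $|S_t|\le1$ and $ES_t=0$, and call such a sequence a *source*. The risk of a dictionary and the best risk with $K$ atoms are

$$L(D)=\frac1d\,E f_{D,\gamma}(S_1,\dots,S_d),\qquad L_K^*=\inf_{D\text{ with }K\text{ atoms}}L(D).\tag{2}$$

We ask how the length of the record needed to approach $L_K^*$ depends on the size of the dictionary.

For independent training vectors, Maurer and Pontil [2] proved dimension-free bounds in which the number of vectors is quadratic in $K$. Vainsencher, Mannor and Bruckstein [3] and Gribonval et al. [4] proved that about $dK$ vectors suffice. Guo [5] combined [2] with Yu's blocking technique [6] and stated a bound of order $K^2/\sqrt{\mu_n}$ for β-mixing data, where $\mu_n$ counts blocks. That paper concludes that dictionaries should be kept small, and asks whether it is sensible to learn one from a small dependent training set. Lower bounds for recovering a generating dictionary are given in [7]. Convolutional dictionaries are analysed in [8], where the convolutional structure is a modelling assumption.

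In [5], mixing is used only to separate different training vectors. When the vectors are patches, the signal also mixes *within* each of them. We show that this changes the answer in three ways.

- The number of scalar samples needed is at most $K/d$, up to a factor polynomial in the mixing time, $1/\varepsilon$ and $\ln(K/d)$, if the learner may enlarge the dictionary by the same factor. This can be much less than one patch. It follows from a theorem stating that convolutional dictionaries are nearly optimal, with no generative model assumed (Theorems 1 and 2).
- The order $K/d$ is necessary while $\ln(K/d)$ is small compared with the mixing time and with $d$ (Theorem 3).
- When $\ln(K/d)$ is large compared with the mixing time, and $K$ is polynomial in $d$, no samples and no enlargement are needed (Theorem 4).

The bounds of [2, 3, 4] hold for arbitrary distributions and without enlargement, so our results do not replace them in that generality. Theorem 4 is in the spirit of universal source coding [9]. Earlier work on data-independent dictionaries [10, 11] studies worst-case or Gaussian signals, whereas we compete with the best dictionary for each source.

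The main new tool is Lemma 5. It turns a random vector that rarely violates each of many linear constraints into one that satisfies all of them. It combines Marton's coupling [12] with an entropy count of the kind used in discrepancy theory [13].

## 2. Preliminaries

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute. Shannon entropy is denoted by $H$.

### 2.1. β-mixing sources and the dual loss

The coefficient $\beta(\tau)$ is the total variation distance between the joint law of $((S_t)_{t\le0},(S_t)_{t\ge\tau})$ and the product of its two marginals.

Put $B(u,x)=\langle u,x\rangle-\frac12|u|^2$. Convex duality gives

$$f_{D,\gamma}(x)=\max\{B(u,x):\ |\langle a_k,u\rangle|\le\gamma\text{ for all }k\}.\tag{3}$$

The maximizer is the projection of $x$ on a convex set containing $0$, and it is the gradient of $f_{D,\gamma}$. Hence $f_{D,\gamma}$ is $\sqrt d$-Lipschitz on $[-1,1]^d$. By (1),

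$$0\le f_{D,\gamma}(x)\le\tfrac12|x|^2,\qquad f_{D,\gamma}\le f_{D,t\gamma}\le t f_{D,\gamma}\quad(t\ge1).\tag{4}$$

Write $\psi_\gamma(t)=(|t|-\gamma)_+^2$. A random vector $U$ is *$\lambda$-sub-Gaussian* if $Ee^{\langle\theta,U\rangle}\le e^{\lambda^2|\theta|^2/2}$ for all $\theta$. Integrating the tail bound gives, for such a vector and $|a|\le1$,

$$E\psi_\gamma(\langle a,U\rangle)\le4\lambda^2e^{-\gamma^2/(2\lambda^2)}.\tag{5}$$

### 2.2. Blocking technique

The *block model* with block length $\ell$ is the concatenation of independent copies $\xi_1,\xi_2,\dots$ of $(S_1,\dots,S_\ell)$. By Hoeffding's lemma, its initial segments are $\sqrt\ell$-sub-Gaussian.

**Lemma 1** Let $0<\varepsilon<1$ and $\ell=\lceil\tau/\varepsilon^2\rceil$. For every $n$, the vector $S=(S_1,\dots,S_n)$ can be coupled with the first $n$ coordinates $X$ of the block model so that

$$(E|S-X|^2/n)^{1/2}\le\Delta:=2\varepsilon+2\sqrt{\beta(\tau)}.$$

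In particular, passing to the block model changes the risk of any dictionary by at most $\Delta$.

*Proof.* Remove the last $\tau$ entries of every block of $S$. Berbee's lemma [14], applied successively, gives independent copies of the shortened blocks, each differing from its original with probability at most $\beta(\tau)$. Complete the copies independently, using the conditional law of the missing entries. Then $E|S-X|^2\le4n(\tau/\ell+\beta(\tau))$. ∎

### 2.3. Marton's inequality

**Lemma 2** Let $X=(\xi_1,\dots,\xi_N)$, and let $R$ be a discrete random variable on the same space. On an extension of the space there is a copy $X'$ of $X$, independent of $R$, with

$$(E|X-X'|^2)^{1/2}\le2\sqrt{N\ell}\,(H(R)/N)^{1/4}.$$

*Proof.* Marton's inequality [12] states that a product law $\mu$ on $N$ coordinates and any law $\nu$ have a coupling with expected Hamming distance at most $(N\,\mathrm{KL}(\nu\|\mu)/2)^{1/2}$. Apply it to the law of $X$ given each value of $R$. The average divergence is at most $H(R)$, and changing one block costs at most $4\ell$ in squared distance. ∎

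### 2.4. Permutation sums and half-spaces

**Lemma 3** (zero-bias coupling, [15]) Let $(e_{ij})$ be an $n\times n$ array, $n\ge4$, with zero row and column sums. For a uniform permutation $\pi$, the sum $W=\sum_ie_{i\pi(i)}$ has variance $V=\sum_{i,j}e_{ij}^2/(n-1)$. It can be coupled with a variable $W^*$ such that $|W^*-W|\le C\max|e_{ij}|$ and $E[W\varphi(W)]=V\,E\varphi'(W^*)$ for all smooth $\varphi$.

**Lemma 4** ([16]) Draw $K\ge\max(d+1,8/q)$ independent points from a law on $\mathbb R^d$. The probability that they miss some half-space of measure greater than $q$ is at most $2(2eK/(d+1))^{d+1}2^{-qK/2}$.

## 3. Main results

**Definition 1** A *convolutional dictionary* is specified by a window length $T\le d$, a stride dividing $T$, and a list of filters in the unit ball of $\mathbb R^T$. Its atoms are the cyclic shifts of the filters by multiples of the stride, placed in each of the $\lfloor d/T\rfloor$ consecutive disjoint windows of the patch.

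Throughout, $K\ge d$ and $\tau\ge1$ are integers, $\rho=K/d$, $0<\varepsilon<1$, and

$$A=\big(2\tau\ln(e\rho)/\varepsilon\big)^{C_0},\tag{6}$$

where $C_0$ is a sufficiently large absolute constant.

**Theorem 1** For every source and every $\gamma>0$ there is a convolutional dictionary $D'$ with

$$L(D')\le L_K^*+\varepsilon+4\sqrt{\beta(\tau)}.$$

It has window length at most $A\rho$ and at most $A\rho$ filters, each with at most $A$ nonzero entries. In particular, it has at most $AK$ atoms. The window length, the stride and the number of filters depend only on $d,K,\tau,\varepsilon$.

**Theorem 2** Given $d,K,\tau,\varepsilon,\gamma$ and $n\ge A\rho$, there is a rule that maps $S_1,\dots,S_n$ to a dictionary $\hat D$ with at most $AK$ atoms such that, for every source,

$$E\,L(\hat D)\le L_K^*+\varepsilon+10\sqrt{\beta(\tau)}.$$

**Theorem 3** There is an absolute constant $C_1$ with the following property. Suppose $\rho\ge C_1$ and $\min(\tau,d)\ge C_1\ln\rho$. Then there is $\gamma>0$ such that every rule, possibly randomized, that uses $n\le\rho$ samples and returns at most $\rho K$ atoms satisfies

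$$E\,L(\hat D)\ge L_K^*+1/100$$

for some source with $\beta(\tau)=0$.

**Theorem 4** For all $\varepsilon$ and $\omega>1$ there is $C_2=C_2(\varepsilon,\omega)$ with the following property. If $K\le d^{\,\omega}$ and $\ln\rho\ge C_2\tau$, then a single dictionary $D^\circ$ with $K$ atoms satisfies

$$L(D^\circ)\le L_K^*+\varepsilon+4\sqrt{\beta(\tau)}$$

for all sources and all $\gamma>0$.

In the proofs, $\ell=\lceil\tau/\varepsilon^2\rceil$. It is enough to treat small $\varepsilon$ and to obtain $O(\varepsilon)$ in place of $\varepsilon$.

### 3.1. Repairing rare violations

**Lemma 5** Let $X=(\xi_1,\dots,\xi_N)$ and $d=N\ell$. Let $U$ be a square-integrable random vector in $\mathbb R^d$, depending on $X$ in any way. Suppose that $\eta>0$, $0<q\le1$, and $E\psi_\gamma(\langle a_k,U\rangle)\le q\eta^2$ for each of the $K$ atoms of $D$. Then

$$Ef_{D,\gamma+14\eta}(X)\ \ge\ EB(U,X)-Cd\Big(\frac{Kq\ln(e^2/q)}{N}\Big)^{1/4}.$$

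*Proof.* We may assume $EB(U,X)\ge0$, which implies $E|U|^2\le4d$. Record the violations by

$$R_k=\big\lfloor(|\langle a_k,U\rangle|-\gamma)_+/\eta\big\rfloor,\qquad R=(R_1,\dots,R_K).$$

Then $ER_k\le ER_k^2\le q$. The geometric law maximizes entropy for a given mean, so $H(R)\le Kq\ln(e^2/q)$.

Take $X'$ from Lemma 2. Using fresh randomness, draw $U'$ from the conditional law of $U$ given $X$, evaluated at $X'$. Then $(X',U')$ is a copy of $(X,U)$ that is independent of $R$. Its violation record $R'$ is therefore an independent copy of $R$.

Let $U_1=(U+U')/2$. Then $E|U_1|^2\le4d$, and by concavity

$$EB(U_1,X)\ge EB(U,X)+\tfrac12E\langle U',X-X'\rangle\ge EB(U,X)-2d\,(H(R)/N)^{1/4}.\tag{7}$$

Also $|\langle a_k,U_1\rangle|\le\gamma+\eta+\eta(R_k+R_k')/2$. Since $ER_k\le1$,

$$E\psi_{\gamma+2\eta}(\langle a_k,U_1\rangle)\le\eta^2\,\mathrm{Var}\Big(\frac{R_k+R_k'}2\Big)\le\frac{q\eta^2}2.$$

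Thus one step halves the mean squared violation and raises the threshold by $2\eta$.

Iterate, using $\eta_j=2^{-j/4}\eta$ and $q_j=2^{-j/2}q$ at step $j\ge0$. The thresholds stay below $\gamma+13\eta$, and the losses in (7) sum to at most the stated error term. The $j$th iterate $U_j$ violates some constraint at level $\gamma+14\eta$ with probability at most $Kq2^{-j}$. Outside this event, $B(U_j,X)\le f_{D,\gamma+14\eta}(X)$ by (3). On it, $B(U_j,X)\le d/2$. Let $j\to\infty$. ∎

### 3.2. Proof of Theorem 1

By Lemma 1 we may work in the block model, at a total cost of $2\Delta$. Call a quantity *moderate* if it is bounded by an absolute power of $2\tau\ln(e\rho)/\varepsilon$. Let $q\le1$ solve $\rho\ell q\ln(e^2/q)=\varepsilon^4$. With a small absolute constant $c_0$, set

$$\eta=\varepsilon^2,\qquad v=q\eta^2,\qquad\Gamma=\sqrt{8\ell\ln(4\ell/v)},\qquad\kappa=\eta^{-1}\ln\frac{20}{\varepsilon v},$$

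$$\delta=c_0(\kappa\Gamma\sqrt\ell)^{-3},\qquad r=\lceil1/(\varepsilon\delta^2)\rceil,\qquad m=(2\ell+2)r.$$

Then $1/(\rho v)$, $\Gamma$, $\kappa$ and $m$ are moderate.

**Step 0: reductions.** If $d<2m\ell$, take window length and stride equal to $d$. Every dictionary with $K$ atoms then has the required form.

Otherwise let $N=\lfloor d/\ell\rfloor\ge2m$. Discarding the last $d-N\ell$ coordinates costs $O(\varepsilon)$. So assume $d=N\ell$ and $K/N\le2\rho\ell$, and write $X=(\xi_1,\dots,\xi_N)$. With our $q$, the error term in Lemma 5 is $O(\varepsilon d)$.

The dictionary built below contains the coordinate vectors of every window, and its windows cover all but $\varepsilon d$ coordinates. It therefore has risk $O(\varepsilon)$ if $\gamma\le\varepsilon$. If $\gamma\ge\Gamma$, apply (5) and Lemma 5 with $U=X$ at level $\gamma/2$. With (4), this shows that every dictionary with $K$ atoms has risk at least $\frac12ES_1^2-O(\varepsilon)$, so any dictionary is nearly optimal. We therefore assume $\varepsilon\le\gamma\le\Gamma$. By (4), raising $\gamma$ by $O(\eta)$ now costs $O(\varepsilon)$.

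Fix a dictionary $D$ with $K$ atoms, and let $L_0$ be its risk in the block model. Project its atoms on the subspace of vectors whose $N$ blocks sum to zero. The component of $X$ orthogonal to this subspace has mean square at most $\ell$, so the risk increases by at most $1/(2N)=O(\varepsilon)$. Thus we may assume that the blocks of each atom sum to zero.

**Step 1: softening and symmetrizing.** For a penalty function $\Phi$, put

$$g(x;\Phi)=\max_{\|u\|_\infty\le\gamma}\,[B(u,x)-\Phi(u)].$$

For a probability vector $p$ on the atoms, let

$$\Phi_p(u)=\frac d{2v}\sum_kp_k\,\psi_{\gamma+\eta}(\langle a_k,u\rangle).$$

Choose $p$ to minimize $Eg(X;\Phi_p)$, and let $U$ be the unique maximizer in $g(X;\Phi_p)$. Since $g\ge0$, we have $\Phi_p(U)\le d/2$. The derivative of $Eg(X;\Phi_p)$ toward the $k$th vertex of the simplex is nonnegative. By Danskin's formula, this says

$$E\psi_{\gamma+\eta}(\langle a_k,U\rangle)\le\sum_jp_j\,E\psi_{\gamma+\eta}(\langle a_j,U\rangle)\le v\qquad\text{for every }k.$$

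Lemma 5 now gives $Eg(X;\Phi_p)\le EB(U,X)\le d(L_0+O(\varepsilon))$.

Let $\pi$ be a uniform permutation of the blocks, let $k\sim p$, and put

$$\Phi'(u)=\frac d{2v}\,E_{k,\pi}\,\psi_{\gamma+\eta}(\langle\pi a_k,u\rangle).$$

A maximum of averages is at most the average of the maxima, and the blocks of $X$ are exchangeable. Hence

$$Eg(X;\Phi')\le Eg(X;\Phi_p)\le d(L_0+O(\varepsilon)).\tag{8}$$

**Step 2: making the atoms sparse.** We show that for each atom $a$ there is a vector $c$ with at most $m$ nonzero blocks and $|c|^2\le1+\varepsilon$ such that

$$E_\pi\psi_{\gamma+\eta}(\langle\pi a,u\rangle)\le4E_\pi\psi_\gamma(\langle\pi c,u\rangle)+\varepsilon v\qquad\text{whenever }\|u\|_\infty\le\gamma.\tag{9}$$

Call a block of $a$ *heavy* if its norm exceeds $\delta$, and *light* otherwise. There are at most $\delta^{-2}$ heavy blocks. Let $N'$ be the number of light blocks and $s$ their sum. Since $-s$ is the sum of the heavy blocks, $|s|\le1/\delta$. Let $\Sigma$ be the sum of $(z-s/N')(z-s/N')^{\mathsf T}$ over the light blocks $z$.

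To define $c$, keep the heavy blocks and fill the light positions with:

- $r$ copies of $s/r$;
- $r$ copies of each of $\pm\sqrt{\lambda_i/(2r)}\,e_i$, where $(\lambda_i,e_i)_{i\le\ell}$ are orthonormal eigenpairs of $\Sigma$;
- zeros elsewhere.

The new blocks have norm at most $\delta$ and sum $s$. Their centred second-moment sum is $\Sigma+(1/r-1/N')ss^{\mathsf T}\succeq\Sigma$. Moreover $|c|^2\le1+|s|^2/r\le1+\varepsilon$.

Let $\zeta$ have density proportional to $\operatorname{sech}(\kappa t)$, and put $\varphi(t)=E\psi_{\gamma+\eta}(t+\zeta)$. This function is convex. Jensen's inequality and the choice of $\kappa$ give

$$\psi_{\gamma+\eta}\le\varphi\le2\psi_\gamma+2E(|\zeta|-\eta)_+^2\le2\psi_\gamma+\varepsilon v/2.\tag{10}$$

Differentiating the density gives $|\varphi'|\le\kappa\varphi$ and $|\varphi'''|\le5\kappa^3\varphi$.

Condition on where $\pi$ sends the heavy positions. Centre the light blocks, and centre the $N'$ remaining blocks of $u$. Then

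$$\langle\pi a,u\rangle=t_0+W_a,\qquad\langle\pi c,u\rangle=t_0+W_c,$$

with the same constant $t_0$, because the light blocks have the same sum. Both $W_a$ and $W_c$ are as in Lemma 3, with entries bounded by $4\delta\Gamma\sqrt\ell$. The variance formula gives $V_a\le V_c\le16\Gamma^2\ell$.

Let $W$ be either sum, $V$ its variance, and $G$ an independent $N(0,V)$ variable. Put $F(t)=E\varphi(t_0+\sqrt t\,W+\sqrt{1-t}\,G)$. Lemma 3 and Gaussian integration by parts give

$$F'(t)=\frac V2\,E\big[\varphi''(t_0+\sqrt t\,W^*+\sqrt{1-t}\,G)-\varphi''(t_0+\sqrt t\,W+\sqrt{1-t}\,G)\big].$$

Let $\chi=O(\delta\Gamma\sqrt\ell)$ bound $|W^*-W|$. The derivative bounds for $\varphi$ yield $|F'|\le\frac52V\kappa^3\chi e^{\kappa\chi}F\le F/4$ if $c_0$ is small. So $F(0)$ and $F(1)$ agree within a factor $e^{1/4}$. By convexity, $F(0)$ is nondecreasing in $V$. Therefore $E\varphi(t_0+W_a)\le2E\varphi(t_0+W_c)$, and (10) proves (9).

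**Step 3: returning to codes.** Regard the vector obtained from $a_k$ as a list $c_k=(c_{k,1},\dots,c_{k,m})$ of blocks. For an injection $\sigma:\{1,\dots,m\}\to\{1,\dots,N\}$, let $\sigma c_k$ have block $c_{k,i}$ at position $\sigma(i)$ and zeros elsewhere. With $\sigma$ uniform, (8) and (9) give

$$Eg(X;\Phi'')\le d(L_0+O(\varepsilon)),\qquad\Phi''(u)=\frac{2d}v\,E_{k,\sigma}\psi_\gamma(\langle\sigma c_k,u\rangle).$$

The convex conjugate of $(2d/v)\psi_\gamma$ is $t\mapsto\gamma|t|+vt^2/(8d)$. By duality, $g(X;\Phi'')$ is the minimum, over $w\in\mathbb R^d$ and scalars $y=y(k,\sigma)$, of

$$\tfrac12|X-w-Z|^2+\gamma\|w\|_1+\gamma N E_{k,\sigma}|y|+\frac{vN^2}{8d}E_{k,\sigma}y^2,\qquad Z=N E_{k,\sigma}[y\,\sigma c_k].$$

This minimum is at most $d/2$. Hence the following holds for $M=N$. For $X=(\xi_1,\dots,\xi_M)$ and a uniform injection $\sigma$ into $\{1,\dots,M\}$, there are $w(X)$ and $y(k,\sigma,X)$ such that, with $Z=M E_{k,\sigma}[y\,\sigma c_k]$,

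$$E\big[\tfrac12|X-w-Z|^2+\gamma\|w\|_1+\gamma M|y|\big]\le M\ell\,(L_0+O(\varepsilon)),\qquad Ey^2\le Q:=4\ell^2/v.\tag{11}$$

Note that $Q/\rho$ is moderate.

**Step 4: shortening the window.** Let $M_0=\lceil2m^3Q/\varepsilon^2\rceil$. If $N<M_0/\varepsilon$, keep $M=N$. Otherwise we show that (11) also holds for $M=M_0$.

Start from the code on $N$ blocks. Write $\xi_\sigma=(\xi_{\sigma(1)},\dots,\xi_{\sigma(m)})$, let $b$ be an independent uniform block index, and define

$$\bar y(k,z)=E[y\mid k,\ \xi_\sigma=z],\qquad\bar w(x)=E[w_b\mid\xi_b=x],\qquad\bar Z(x)=E[Z_b\mid\xi_b=x].$$

By Jensen's inequality, $E|\bar y|\le E|y|$, $E\bar y^2\le Q$, and

$$E\|\bar w(\xi_1)\|_1\le E\|w\|_1/N,\qquad E|\xi_1-\bar w(\xi_1)-\bar Z(\xi_1)|^2\le E|X-w-Z|^2/N.$$

Since $Z_b=\sum_iE[y\,c_{k,i}\mid X,\ \sigma(i)=b]$, we also have

$$\bar Z(x)=\sum_{i=1}^mE\big[\bar y(k,\xi_1,\dots,\xi_m)\,c_{k,i}\mid\xi_i=x\big].$$

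On $M_0$ blocks, use the code $w_b=\bar w(\xi_b)$ and $y=\bar y(k,\xi_\sigma)$. Given $\xi_b$, the new $Z_b$ has mean $\bar Z(\xi_b)$. It is a sum of $m$ U-statistics of order $m-1$ in the other $M_0-1$ blocks, and each kernel has unconditional mean square at most $2Q$. The variance of a U-statistic is at most the variance of its kernel times the ratio of its order to the sample size [17]. Hence

$$E|Z_b-\bar Z(\xi_b)|^2\le2m^3Q/M_0\le\varepsilon^2,$$

which proves (11) for $M_0$.

In both cases put $T=M\ell$. Then $T/\rho$ is moderate, and the windows of length $T$ cover all but at most $\varepsilon d$ coordinates.

**Step 5: sampling the filters.** We apply Maurey's sampling argument [18] to whole orbits of shifts. Let $J=\lceil mQ/\varepsilon\rceil$ and draw independent copies $(k_j,\sigma_j)$ of $(k,\sigma)$ for $j\le J$. Let $\sigma_{j,t}$ be $\sigma_j$ followed by a cyclic shift of $t$ blocks, and put

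$$\hat Z=\frac1J\sum_{j=1}^J\sum_{t=1}^My(k_j,\sigma_{j,t},X)\,\sigma_{j,t}c_{k_j}.$$

Every $\sigma_{j,t}$ is a uniform injection. So $E[\hat Z\mid X]=Z$, and the coefficients have expected $\ell_1$ norm $M E|y|$. For fixed $j$, each block position lies in the range of exactly $m$ of the $\sigma_{j,t}$. Independence over $j$ and the Cauchy–Schwarz inequality give

$$E|\hat Z-Z|^2\le2mMQ/J\le2\varepsilon M.$$

Hence, for some outcome of the draw, the cost in (11) increases by at most $\varepsilon M$.

Take the $J$ filters $\sigma_jc_{k_j}/\sqrt{1+\varepsilon}$ together with the first $\ell$ coordinate vectors, with stride $\ell$ and window length $T$. The normalization costs $O(\varepsilon)$. Each filter has at most $m\ell$ nonzero entries, and $(J+\ell)/\rho$ is moderate. The risk in the block model is at most $L_0+O(\varepsilon)$. Choosing $D$ nearly optimal completes the proof. ∎

### 3.3. Proof of Theorem 2

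If $\gamma\le\varepsilon$, return the identity matrix. Otherwise take the window length $T$, the stride, the number of filters and the sparsity from the preceding proof. Let $\mathcal F$ be the set of convolutional dictionaries of this shape whose entries are multiples of $\varepsilon^2/T$. Then $\rho^{-1}\ln|\mathcal F|$ is moderate.

An optimal code for a window has $\ell_1$ norm at most $T/(2\varepsilon)$. Rounding the entries toward zero therefore moves its reconstruction by at most $\varepsilon\sqrt T$. By Theorem 1,

$$\min_{D\in\mathcal F}L(D)\le L_K^*+O(\varepsilon)+4\sqrt{\beta(\tau)}.\tag{12}$$

Round $n$ down to a multiple of $\ell$. Cut $S=(S_1,\dots,S_n)$ into disjoint windows of length $T$, which cover at least $n/2$ coordinates. Let $L_S(D)$ be the average loss per coordinate on these windows, and let $\hat D$ minimize it over $\mathcal F$.

We bound the generalization error by the entropy of the output, in the manner of [19]. Couple $S$ to the block model by Lemma 1, apply Lemma 2 with $R=\hat D$, and couple back by Lemma 1. This gives a copy $S'$ of $S$, independent of $\hat D$, with

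$$(E|S-S'|^2/n)^{1/2}\le2\Delta+2(\ell\ln|\mathcal F|/n)^{1/4}\le2\Delta+O(\varepsilon).$$

By the Lipschitz bound, $|L_S(D)-L_{S'}(D)|\le\sqrt{2/n}\,|S-S'|$ for all $D$. Thus

$$EL_{S'}(\hat D)\le\min_{D\in\mathcal F}EL_S(D)+O(\varepsilon)+6\sqrt{\beta(\tau)}.$$

On $\mathcal F$, the risk $L(D)$ is an increasing affine function of $EL_S(D)$ with slope at most one. Since $S'$ is independent of $\hat D$, the theorem follows from (12). ∎

### 3.4. Proof of Theorem 3

Here $o(1)$ denotes a quantity that tends to zero as $C_1\to\infty$.

**The sources.** Put $w=\lceil7000\ln\rho\rceil$, $J=\lfloor\rho\rfloor$ and $\gamma=\sqrt w/2$. Draw a codebook of independent uniform words $c_1,\dots,c_J\in\{\pm1\}^w$. Mark each integer independently with probability $1/(4w)$, and give each mark an independent uniform label $j\le J$ and a uniform sign. A mark at $t$ with no other mark at distance less than $w$ writes its signed word $\pm c_j$ on $t,\dots,t+w-1$. All other entries are zero.

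For each codebook this is a source with $\beta(3w)=0$, so $\beta(\tau)=0$. The fraction $\alpha$ of nonzero entries is at least $1/8$.

The shifts of the normalized words that fit in a patch form at most $Jd\le K$ atoms. They code each complete word at cost $3w/8$, and a patch contains at most two incomplete words. Hence

$$L_K^*\le3\alpha/8+w/d.\tag{13}$$

**A feasible dual vector.** Reveal to the learner all marks, labels and signs of the training sequence, together with the words whose labels occur at marks in $[2-w,n]$. The expected fraction of revealed words is at most $(n+w)/(4wJ)=o(1)$. Given this information and the learner's randomness, the atoms $a_k$ of $\hat D$ are fixed, and the other words remain independent and uniform.

Let $X$ be a fresh patch generated with the same codebook. Let $X^\circ$ be its part consisting of complete, unrevealed words, so that $E|X^\circ|^2=(\alpha-o(1))d$. Put $Y_k=\langle a_k,X^\circ\rangle$, let $R_k$ be the integer nearest to $Y_k/\gamma$, and let $R=(R_k)$. Let $\mathcal A$ contain all the randomness except the signs in $X$, and set

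$$U=X^\circ-E[X^\circ\mid\mathcal A,R].$$

Both $Y_k$ and its conditional expectation lie in the same interval of length $\gamma$, so $|\langle a_k,U\rangle|\le\gamma$. Also $X=X^\circ$ on the support of $U$. By (3),

$$f_{\hat D,\gamma}(X)\ge\tfrac12|X^\circ|^2-\tfrac12\big|E[X^\circ\mid\mathcal A,R]\big|^2.\tag{14}$$

The signs $\epsilon_i$ of the words in $X^\circ$ are independent and uniform given $\mathcal A$. Pinsker's inequality and the chain rule for mutual information give

$$E\big|E[X^\circ\mid\mathcal A,R]\big|^2=w\,E\sum_iE[\epsilon_i\mid\mathcal A,R]^2\le2w\sum_kH(R_k).\tag{15}$$

**The entropy of $R_k$.** Condition on the learner's information and on the marks of $X$. Let $z_i$ be the restriction of $a_k$ to the $i$th complete word, so that $\sum_i|z_i|^2\le1$. Let $g_{ij}=\langle z_i,c_j\rangle/|z_i|$, with $g_{ij}=0$ if $c_j$ is revealed or $z_i=0$. Each $g_{ij}$ is 1-sub-Gaussian, so $Ee^{g_{ij}^2/4}\le\sqrt2$.

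The variables $W_j=\sum_i|z_i|^2e^{g_{ij}^2/24}$ are independent, and $EW_j^6\le\sqrt2$ by Jensen's inequality. The sixth central moment of their average $\bar W$ is therefore $O(J^{-3})$, and $P(\bar W>3)=O(\rho^{-3})$.

Put $M_i=J^{-1}\sum_je^{g_{ij}^2/24}\ge1$. Then $J^{-1}\sum_jg_{ij}^{2r}\le24^r\,r!\,M_i$ for every integer $r\ge1$. Using $(2r)!\ge2^r(r!)^2$, we get

$$J^{-1}\sum_j\cosh(\theta g_{ij})\le e^{12M_i\theta^2}.$$

The labels and signs in $X$ are independent. So, given the codebook, $Ee^{\theta Y_k}\le e^{12\bar W\theta^2}$. Consequently

$$p_k:=P(R_k\ne0)\le O(\rho^{-3})+2e^{-w/2304}=O(\rho^{-3}).$$

Moreover $ER_k^2\le4EY_k^2/\gamma^2\le1$. An integer variable with second moment at most $1/p_k$ has entropy $O(\ln(e/p_k))$. Conditioning on whether $R_k=0$ gives $H(R_k)=O(\rho^{-3}\ln\rho)$.

There are at most $\rho^2d$ atoms, so (15) is $O(d\rho^{-1}\ln^2\rho)=o(d)$. By (13) and (14), the excess risk averaged over codebooks is at least $\alpha/8-o(1)\ge1/100$. Some codebook attains this bound. ∎

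### 3.5. Proof of Theorem 4

Fix a small $\varepsilon$ and put $h=\ln\rho$. It suffices to prove the bound eventually along every sequence of parameters with $K\le d^{\,\omega}$ and $h/\tau\to\infty$. Along such a sequence, $\ell=o(h)$ and $h=O(\ln d)$. Pass to the block model at cost $2\Delta$, and ignore the fewer than $\ell$ coordinates outside the $N=\lfloor d/\ell\rfloor$ full blocks.

**The dictionary.** Choose $m$ uniformly in $\{1,\dots,\lfloor h^2\rfloor\}$ and a uniform unit vector $e\in\mathbb R^\ell$. Form an atom $a$ by placing $e/\sqrt m$ in a uniformly chosen set of $m$ blocks. By Lemma 4 with $q=8h/\rho$, there is a dictionary $D^\circ$ of $K$ such atoms for which, for all $u$,

$$\max_k|\langle a_k,u\rangle|\le\sqrt{2h}\quad\Longrightarrow\quad P_a\big(\langle a,u\rangle>\sqrt{2h}\big)\le8he^{-h}.\tag{16}$$

This use of Lemma 4 follows [20]. Put $s=\sqrt{\ell h}$, so that $\ell=o(s)$ and $s=o(h)$.

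**Claim.** Let $u$, with blocks $u_b$, satisfy the right side of (16). Let $I=\{b:|u_b|\le2\sqrt s\}$, and let $\bar u$ be the average of $u_b$ over $I$. Then, uniformly in $u$, we have $|I|=(1-o(1))N$ and $|\bar u|=o(1)$. Moreover, for $b$ uniform in $I$, the vector $u_b-\bar u$ is eventually $(1+O(\varepsilon))$-sub-Gaussian.

*Proof of the claim.* Let $P(e,m)$ be the probability that the sum of $\langle e,u_b\rangle$ over a uniform set of $m$ blocks exceeds $\sqrt{2mh}$. Call $e$ *good* if $P(e,m)\le\exp(-(1-\varepsilon)h)$ for all $m\le h^2$. By Markov's inequality, the other directions have measure at most $8h^3\exp(-\varepsilon h)<(\varepsilon/3)^\ell$. Every cap of radius $\varepsilon$ has measure at least $(\varepsilon/3)^\ell$, so the good directions are $\varepsilon$-dense.

For a good $e$, let $p$ be the fraction of blocks with $\langle e,u_b\rangle>\sqrt s$. With $m=\lceil2h/s\rceil$ we have $P(e,m)\ge(p-m/N)_+^m$, and hence $p\le2\exp(-s/4)$. There is a $\frac12$-net of at most $9^\ell$ good directions. A union bound gives $1-|I|/N\le\exp(-s/5)$.

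Let $\Lambda(\theta)=\ln\big(|I|^{-1}\sum_{b\in I}\exp\langle\theta,u_b\rangle\big)$. We show that, for good $e$ and $t\ge0$,

$$\Lambda(te)\le h^{-1/4}t+(1+O(\varepsilon))\,t^2/2.\tag{17}$$

This is immediate for $t\ge4\sqrt s$. For smaller $t$ we use Cramér's change of measure. Give $b\in I$ the probability $|I|^{-1}\exp(t\langle e,u_b\rangle-\Lambda(te))$, and let $\mu$ be the resulting mean of $\langle e,u_b\rangle$. Convexity gives $\Lambda(te)\le t\mu$, so we may assume $\mu>h^{-1/4}$.

Draw $m=\lceil2h/((1-\varepsilon)\mu)^2\rceil\le h^2$ independent indices from this law. A repetition has probability at most $m^2\exp(16s)/|I|=o(1)$. By Chebyshev's inequality, the sum of the values $\langle e,u_b\rangle$ lies strictly between $(1-\varepsilon)m\mu$ and $(1+\varepsilon)m\mu$ with probability $1-O(s/(\varepsilon^2h))$. Change back to uniform sampling on all $N$ blocks and use $(|I|/N)^m\to1$. This gives

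$$P(e,m)\ge\tfrac12\exp\big(-m[(1+\varepsilon)t\mu-\Lambda(te)]\big).$$

Since $e$ is good and $\mu^2\le4s=o(h)$, it follows that $\Lambda(te)\le(1+\varepsilon)t\mu-(1-\varepsilon)^4\mu^2/2$. Maximizing over $\mu$ proves (17).

The closed convex hull of the good directions contains the ball of radius $1-\varepsilon$. By convexity,

$$\Lambda(\theta)\le2h^{-1/4}|\theta|+(1+O(\varepsilon))|\theta|^2/2\qquad\text{for all }\theta.$$

Hence $|\bar u|=|\nabla\Lambda(0)|\le2h^{-1/4}$. For any unit vector $e$, the function $\varphi(t)=\Lambda(te)-t\langle\bar u,e\rangle$ is therefore at most $(1+O(\varepsilon))t^2/2$ for $|t|\ge h^{-1/8}$.

Also $0\le\varphi\le C$ on $[-2,2]$. This bounds the third moments of the tilted laws, so $|\varphi'''|\le C$ on $[-1,1]$. Thus $2\varphi(t)/t^2$ varies by $O(h^{-1/8})$ on $0<|t|\le h^{-1/8}$, and the bound extends to all $t$. The claim follows.

**Comparison with other dictionaries.** Write $\gamma=\lambda\sqrt{2h}$. If $U$ is $(1-\varepsilon)\lambda$-sub-Gaussian, then by (5), Lemma 5 applies with $\eta=\lambda$ and $q=4\rho^{-1-2\varepsilon}$. Together with (4), it gives

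$$Ef_{D,\gamma}(X)\ge EB(U,X)-o(d)\quad\text{for every }D\text{ with }K\text{ atoms}.\tag{18}$$

If $\lambda\ge2\sqrt\ell$, take $U=X$. Then (4) and (18) show that every dictionary is within $o(1)$ of optimal.

If $\lambda<2\sqrt\ell$, let $u=u(X)$ be the maximizer in (3) for $D^\circ$, and apply the claim to $u/\lambda$. Let $\bar u$ now be the average of $u_b$ over the resulting set $I$, so that $|\bar u|=o(\lambda)$. Let $b$ be an independent uniform block index, and put $W=(u_b-\bar u)\mathbf 1_{\{b\in I\}}$. This vector is $(1+O(\varepsilon))\lambda$-sub-Gaussian.

The blocks outside $I$ contribute at most $(N-|I|)\ell/2=o(d)$ to $B(u,X)$. Centring the other blocks lowers $B(u,X)$ by at most $N|\bar u|\sqrt\ell=o(d)$. Therefore

$$Ef_{D^\circ,\gamma}(X)\le N\,EB(W,\xi_b)+o(d).$$

Concatenate $N$ independent copies of the pair $(\xi_b,(1-C\varepsilon)W)$. For a suitable absolute $C$, this gives a pair $(X,U)$ to which (18) applies, and $EB(U,X)\ge N\,EB(W,\xi_b)-O(\varepsilon d)$. So $D^\circ$ is within $O(\varepsilon)$ of optimal in the block model. All estimates are uniform in the source and in $\gamma$. ∎

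**Remark 1** Take $K=d^{1+a}$ with fixed $a>0$, take $\tau=\lceil\ln^2d\rceil$, and fix $\varepsilon<1/100$. Consider sources with $\beta(\tau)=0$ and learners allowed $AK$ atoms, where $A$ is now a power of $\ln d$. Theorems 2 and 3 show that the sample complexity is $d^{\,a+o(1)}$ scalar samples. For $a<1$ this is less than one patch, whereas the bounds of [3, 4] ask for about $d^{2+a}$ independent patches. In this setting, the question in [5] about small dependent training sets has a positive answer.

**Remark 2** The sample complexity is not monotone in the dictionary size, even without enlargement. Fix $\varepsilon<1/100$, a large $\tau$ and then a large $d$, and consider sources with $\beta(\tau)=0$. More than $\rho$ samples are needed for $C_1\le\rho\le e^{\tau/C_1}$. None are needed for $e^{C_2\tau}\le\rho\le d$, where $C_2=C_2(\varepsilon,2)$.

**Remark 3** A learner restricted to $K$ atoms can apply Theorem 2 at size $K/A$, and then pays the extra term $L^*_{K/A}-L^*_K$. Fix a largest size, and an integer $A$ at least as large as (6) at that size. The risk $L_K^*$ is nonincreasing in $K$ and lies in $[0,\frac12]$. So for each source and penalty, the extra term exceeds $\varepsilon$ for at most $1/(2\varepsilon)$ of the sizes $K=A^id$, $i\ge1$, in that range.

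## 4. Conclusion

For patches of a bounded, centred, stationary mixing signal, every dictionary is matched by a convolutional dictionary with about $K/d$ sparse filters. As a result, about $K/d$ scalar samples suffice for learning. Both statements allow the factor $A$ of (6), which also enlarges the dictionary. The order $K/d$ is necessary for long patches until the redundancy becomes exponential in the mixing time. Beyond that scale, for $K$ polynomial in $d$, a fixed dictionary is nearly optimal.

We have not optimized the exponent in $A$, and the learning rule is not claimed to be computationally efficient. It remains open whether Theorem 2 holds with exactly $K$ atoms for every $K$.
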